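\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ncyc}{n_{\mathrm{cyc}}}
\newcommand{\scur}{s_{\mathrm{curr}}}
\newcommand{\scyc}{s^{\mathrm{cyc}}}

\title{Analyzing Single-Trajectory Learning of Exogenous Block MDPs\\ using a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that cannot reset its environment has to learn from one long, correlated stream of observations. The Exogenous Block MDP (Ex-BMDP) models such a stream as the output of a small deterministic system that the agent controls and a large Markov chain that it does not. \citet{steel} proved that their algorithm, STEEL, learns the controlled system and an accurate state encoder from a single trajectory, at a cost linear in the mixing time of the chain. Their proof uses two separate probabilistic arguments. The longer one decomposes a product of operators, computes the powers of a matrix in closed form, and finishes with numerical estimates in two parameter ranges.

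We give a short, self-contained proof of the same theorem, for the same algorithm with the same sample sizes. It rests on one inequality: a classifier with average stationary error $\bar p$ fits $n$ well-spaced observations with probability at most $\frac43(1-\bar p/2)^n$. This follows from a few lines of conditional expectations, and it controls every way in which STEEL can fail.
\end{abstract}

\section{Introduction}

Much of what an agent observes may be beyond its control. In an Ex-BMDP \citep{efroni}, each observation is emitted from two hidden variables. The \emph{endogenous} state lies in a small set $\cS$ and responds deterministically to actions. The \emph{exogenous} state is a Markov chain, possibly on a huge space, which ignores the actions. The learner's task is to recover the endogenous dynamics, together with an encoder that reads the endogenous state from an observation.

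\citet{steel} solved this problem without resets. Their algorithm repeats a list of actions until the endogenous state is caught in a cycle. It then decides whether two groups of observations come from different states by asking whether any classifier in a given class separates them. Once the transition graph is known, it collects more data and fits the encoder.

The main analytical difficulty is that observations one mixing time apart are only within total variation distance $1/4$ of being fresh samples. If a classifier has stationary error $p$, its chance of erring on the next observation is therefore only known to be at least $p-1/4$. This is enough for the separation tests. It says nothing about the encoder, where $p$ is small, and for that case the original proof develops a long operator argument.

We look at all future observations at once. Their biases decay geometrically, so the \emph{total} expected number of future errors is within $1/2$ of its stationary value, whatever the past. This bounded discrepancy can be used as a potential function. The resulting inequality holds for all error rates. At small rates it gives the encoder guarantee. At average rate $1/2$ it gives exactly the factor $(3/4)^2=9/16$ per pair of observations for which STEEL's tests are calibrated.

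Our contributions are: (1) this inequality, which replaces both probabilistic lemmas of \citet{steel}, and (2) a complete proof of their theorem, consisting of a deterministic analysis of one idealized run and a union bound.

\section{Related Works}

\subsection{Learning Ex-BMDPs and Automata}

\citet{efroni} introduced the model and gave a sample-efficient algorithm for the episodic case. \citet{lamb} and \citet{multistep} work without resets, but their guarantees are asymptotic. \citet{craft} study an episodic, offline variant without action labels. Repeating an action sequence until the walk becomes periodic is an older device in automata learning \citep{dean}.

The closest work is \citet{steel}, and we know of no other proof of its Theorem~1. The algorithm and theorem are theirs. So are the combinatorial ideas used below: action lists that escape the known graph, the pairing of observations that share a state, and the remark that a successful run makes no noise-dependent decision. We reprove everything we need. Table~\ref{tab:compare} shows where the two proofs differ.

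\begin{table}[ht]
\centering\small
\begin{tabular}{|p{2.4cm}|p{6.4cm}|p{4.5cm}|}
\hline
 & \citet{steel} & This work\\
\hline
Separation tests & One-step bounds $p\pm\frac14$ (their Lemma 1), applied separately to each kind of test & Lemma~\ref{lem:fit} with $\bar p=1/2$\\
\hline
Encoder & Operator decomposition, closed-form $2\times2$ matrix power, and numerical estimates on the ranges $[0,0.44]$ and $[0.37,1]$ (their Lemma 2) & Lemma~\ref{lem:fit} with $\bar p>\epsilon/|\cS|$\\
\hline
Tail bound & $8e^{-pn/3}$ & $\frac43(1-p/2)^n$\\
\hline
\end{tabular}
\caption{The probabilistic ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\subsection{Hitting and Concentration Bounds for Markov Chains}

Our inequality is a total-variation relative of the hitting property of expander walks \citep{aks}. \citet{chung} prove Chernoff bounds in terms of the mixing time by spectral methods. Their theorem concerns finite chains, has a prefactor that depends on the initial distribution, and has too small a constant in the exponent to justify STEEL's sample sizes.

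Our potential is a finite-horizon solution of the Poisson equation. Turning a dependent sum into a martingale in this way goes back to \citet{gordin}, and \citet{glynn} used it to prove a Hoeffding inequality for uniformly ergodic chains. A Hoeffding bound has an exponent quadratic in $p$. We obtain a linear one by multiplying the potential by the indicator that no error has yet occurred. The geometric decay of bias is standard \citep[Chapter 4]{levin}, as is the union bound over consistent classifiers \citep{blumer}. None of these works is needed to check the proof.

\section{Notation and Assumptions}\label{sec:notation}

The setting is that of \citet{steel}.

\begin{itemize}
\item The endogenous state, which we also call the \emph{latent state}, starts at an arbitrary point of $\cS$ and follows $s_{t+1}=T(s_t,a_t)$, with $a_t$ in a finite set $\cA$. The exogenous state has an arbitrary initial law and follows $e_{t+1}\sim\mathcal T_e(e_t)$ on a possibly continuous space. The learner sees only $x_t\sim\mathcal Q(s_t,e_t)$, an element of $\mathcal X$. An unknown map $\phi^*$ satisfies $\phi^*(x_t)=s_t$.

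\item The exogenous chain has stationary law $\pi$. We write $\tau=\hat t_{\mathrm{mix}}\ge1$ for the known integer bound on its mixing time, so that
\begin{equation}\label{eq:mix}
\|\mathcal T_e^{\,t}(e)-\pi\|_{\mathrm{TV}}\le 1/4\qquad\text{for every state $e$ and every $t\ge\tau$.}
\end{equation}
Let $\mu_s$ be the law of $x\sim\mathcal Q(s,e)$ when $e\sim\pi$.

\item Every latent state can be reached from every other within $D$ steps. Bounds $N\ge|\cS|$ and $\hat D\ge D$ are known.

\item A finite class $\cF$ of functions $\mathcal X\to\{0,1\}$ is \emph{realizable}: it contains $x\mapsto\mathbf 1\{\phi^*(x)=s\}$ for every $s\in\cS$. We say that $f$ \emph{fits} a pair of multisets $(D_0,D_1)$ if $f=0$ on $D_0$ and $f=1$ on $D_1$. A training oracle returns a fitting $f\in\cF$ whenever there is one. To \emph{test} $(D_0,D_1)$ is to call the oracle and check its output. The test \emph{passes} if the output fits, which happens exactly when some member of $\cF$ fits.

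\item Times $t_1<\dots<t_n$, and the observations made at them, are \emph{spaced} if $t_k-t_{k-1}\ge\tau$ for all $k$, where $t_0=0$ is the start of the trajectory. Transition functions are extended to action lists by composition. An undefined transition has value $\bot$, and $\bot$ is absorbing.

\item We take $\delta,\epsilon\in(0,1)$. To avoid degenerate formulas, we take $N\ge2$ and $D\ge1$, and read logarithms in asymptotic bounds as being at least $1$. As in the original analysis, choices that the algorithm leaves open are made by fixed rules that ignore the observations, and the asymptotic bound uses $\hat D\le N$ (the bound $N-1$ is always available).
\end{itemize}

\section{Algorithm}

Appendix~\ref{app:alg} specifies STEEL. The following is Theorem~1 of \citet{steel}, which we prove in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:notation}, with probability at least $1-\delta$, STEEL returns a state set $\cS'$, a transition function $T'$ and an encoder $\phi'$ for which there is a bijection $\sigma:\cS\to\cS'$ with
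\begin{itemize}
\item $T'(\sigma(s),a)=\sigma(T(s,a))$ for all $s\in\cS$ and $a\in\cA$, and
\item $\Pr_{x\sim\mu_s}\big(\phi'(x)=\sigma(s)\big)\ge1-\epsilon$ for all $s\in\cS$,
\end{itemize}
after a number of environment steps that is
\begin{equation}\label{eq:main}
\mathcal O^*\Big(ND|\cS|^2|\cA|\log\frac{|\cF|}{\delta}
+|\cS||\cA|\,\tau\log\frac{N|\cF|}{\delta}
+\frac{|\cS|^2D}{\epsilon}\log\frac{|\cF|}{\delta}
+\frac{|\cS|\,\tau}{\epsilon}\log\frac{|\cF|}{\delta}\Big).
\end{equation}
Here $\mathcal O^*(B)$ means $\mathcal O(B\log B)$.
\end{theorem}

We outline the algorithm and the proof together.

\textbf{Phase 1: Finding the dynamics.} STEEL builds an action list $\hat a$ that leaves the known part of the graph from every known state. A subroutine, CycleFind, repeats $\hat a$, and uses tests to find the period of the resulting cycle and to name its states. Each call adds at least one transition.

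A test that ought to pass always does, by realizability. A test that ought to fail contains many spaced pairs of observations with the same latent state and opposite labels. On such pairs \emph{every} classifier has average stationary error exactly $1/2$, so Lemma~\ref{lem:fit} makes a fit unlikely.

\textbf{Phase 2: Gathering more observations.} STEEL tours the learned graph until it holds enough spaced observations of each state. No test is involved.

\textbf{Phase 3: Fitting the encoder.} STEEL trains one classifier per state. By Lemma~\ref{lem:fit} again, a classifier whose error on some state exceeds $\epsilon/|\cS|$ is unlikely to fit the data.

\section{Limitations and Conclusion}

We have changed the analysis and left the algorithm as it is. The theorem therefore still needs deterministic and strongly connected latent dynamics, an exact training oracle, and a known mixing-time bound. As in the original proof, the step bound holds on the event that the run succeeds. We do not improve its order.

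The proof does isolate what STEEL needs from the noise. Mixing is used only to bound the total conditional bias of future spaced observations, in Equation~\eqref{eq:bias}. Correctness of the tests and accuracy of the encoder both follow from that bound.

\appendix

\section{Full Algorithm}\label{app:alg}

This appendix restates Algorithms 1 and 2 of \citet{steel} in shorter notation, with all sample sizes and sampling times unchanged.\footnote{Our $m_1,m_2,c_1,c_2$ are their $n_{\text{samp.\ cyc.}},n_{\text{samp.}},c_{\text{init}},c$. In two places we read their pseudocode as their accompanying text describes it. The check $f(x)=1$ is made on $D_1$. In Phase 2, if only $\scur$ lacks data, sampling stops once it has enough.} The algorithm maintains a set $\cS'$ of state names, initially empty, a partial transition function $T'$, and a dataset $\cD(s)$ for each name. Its sample sizes are
\begin{gather*}
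m_1=\Big\lceil\log_{16/9}\frac{4|\cA|N(N-1)|\cF|}{\delta}\Big\rceil,\qquad
m_2=\Big\lceil\log_{16/9}\frac{4|\cA|N^4(\hat D+1)|\cF|}{\delta}\Big\rceil,\\
d=\Big\lceil\frac{3|\cS'|}{\epsilon}\ln\frac{16|\cS'|^2|\cF|}{\delta}\Big\rceil\quad\text{(computed after Phase 1).}
\end{gather*}

\paragraph{STEEL.}
\begin{enumerate}
\item \emph{Phase 1.} Call CycleFind on a one-action list. Then repeat the following while $T'$ has an undefined entry on $\cS'\times\cA$. Start with an empty list $\hat a$. As long as $v=T'(s,\hat a)\ne\bot$ for some $s\in\cS'$, append to $\hat a$ a shortest list $w$ with $T'(v,w)=\bot$. Call CycleFind$(\hat a)$.

\item \emph{Phase 2.} Repeat the following while some dataset has fewer than $d$ elements. Let $\mathcal C=\{s\ne\scur:|\cD(s)|<d\}$, or $\mathcal C=\{\scur\}$ if that set is empty. Join shortest paths in $T'$ into a closed tour from $\scur$ through $\mathcal C$. While the tour has fewer than $\tau$ steps, insert a shortest nonempty closed walk at one of its states. Walk one lap without recording. Then walk further laps until some $s\in\mathcal C$ has $|\cD(s)|\ge d$. In each of these laps, at the first arrival at each state $s$, add the observation to $\cD(s)$.

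\item \emph{Phase 3.} For each $s\in\cS'$, let $f_s$ be the oracle's output on $\big(\biguplus_{u\ne s}\cD(u),\,\cD(s)\big)$. Return $\cS'$, $T'$ and $\phi'(x)=\arg\max_s f_s(x)$.
\end{enumerate}

\paragraph{CycleFind$(\hat a)$.} Let $L=|\hat a|$. Count time from the start of the call, and take action $\hat a_{t\bmod L}$ at time $t$.
\begin{enumerate}
\item \emph{Period tests.} Let $o=\max((N-1)L,\tau)$ and $\bar x_i=x_{o+iL}$. Run until time
\[
c_1=o+(2m_1-1)(\tau+NL-1)+m_1NL.
\]
For $n=N,N-1,\dots,2$, set $r=n\lceil\tau/(nL)\rceil$, $b=2r+n$ and $k=\lfloor(c_1-o+rL)/(bL)\rfloor$, and test
\[
D_0=\{\bar x_{bi+r+j}:0\le i<k,\ 1\le j<n\},\qquad D_1=\{\bar x_{bi}:0\le i<k\}.
\]
(The largest index is $bk-r-1$, which is reached by time $c_1$.) Stop at the first $n$ that passes and call it $\ncyc$. If none passes, set $\ncyc=1$.

\item \emph{Sampling.} Set
\[
P=\ncyc L,\qquad G=P\lceil\tau/P\rceil,\qquad W=(m_2-1)G+P,\qquad n_0=\max((N-\ncyc)L,\tau),
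\]
and $c_2=n_0+2W+\tau$. Continue until time $c=\max(c_1,c_2)$. The \emph{early window} is $[n_0,n_0+W)$ and the \emph{late window} is $[c_2-W,c_2)$. For $0\le i<P$, form $\cD'_i$ by taking $m_2$ observations from each window, at intervals of $G$, beginning at the window's first time congruent to $i$ modulo $P$.

\item \emph{Identity tests.} For $i=0,\dots,P-1$, test $(\cD(s),\cD'_i)$ for each $s\in\cS'$ in turn. At the first failure, stop and set $\scyc_i=s$; if $\cD(s)$ has not been created or changed during this call, $\cD'_i$ may optionally be added to it. If no test fails, add a new name $\scyc_i$ to $\cS'$, with dataset $\cD'_i$ and undefined transitions.

\item \emph{Update.} Set $T'(\scyc_i,\hat a_{i\bmod L})=\scyc_{(i+1)\bmod P}$ for $0\le i<P$, and $\scur=\scyc_{c\bmod P}$.
\end{enumerate}

\section{Proofs}\label{app:proofs}

\subsection{STEEL}

Define the \emph{ideal run} to be STEEL with one change: a test passes exactly when no latent state occurs in both $D_0$ and $D_1$. The actions of this run, and the times from which its datasets are drawn, are deterministic. We analyze the ideal run throughout, and compare it with the real run in Section~\ref{sec:total}.

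Call a test of the ideal run \emph{$m$-sound} if one of the following holds:
\begin{enumerate}
\item[(a)] it passes, and all of $D_1$ comes from one latent state;
\item[(b)] it fails, and there are $2m$ spaced observations forming $m$ pairs in $D_0\times D_1$, such that the two members of each pair have the same latent state.
\end{enumerate}
Call $(\cS',T',\cD)$ \emph{valid} if the names in $\cS'$ can be identified with distinct states of $\cS$ so that $T'$ agrees with $T$ wherever it is defined, and each $\cD(s)$ consists of spaced observations of $s$. The initial, empty model is valid.

\subsubsection{CycleFind Subroutine}

\begin{proposition}\label{prop:cycle}
Suppose the ideal run calls CycleFind$(\hat a)$ with a valid model. Then the period tests are $m_1$-sound and the identity tests are $m_2$-sound. Afterwards the model is valid, $\scur$ is the true latent state, and $T'$ contains the whole walk along $\hat a$ from some state $u$. The call takes at most $4m_2(\tau+NL)$ steps.
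\end{proposition}

\begin{proof}
\textbf{The cycle.} The latent states $s_0,s_L,s_{2L},\dots$ of the call form an orbit of the map $T(\cdot,\hat a)$ on at most $N$ points. This orbit enters a cycle, of some length $n^*$, within $N-n^*$ iterations. The actions have period $L$, so
\begin{equation}\label{eq:period}
s_{t+n^*L}=s_t\qquad\text{for all }t\ge(N-n^*)L.
\end{equation}
Hence $\bar x_i$ and $\bar x_j$ share a latent state if $i\equiv j\pmod{n^*}$. The converse also holds. Indeed, advancing both times to the next multiple of $L$ applies the same actions to both, and so gives equal points of the cycle whose positions differ by $i-j$.

\textbf{Period tests.} Since $rL\le\tau+NL-1$, we have $c_1-o+rL\ge m_1bL$, and so $k\ge m_1$.

If $n>n^*$, the $n-1$ consecutive indices $bi+r+j$ cover every residue modulo $n^*$. So each $\bar x_{bi}\in D_1$ has a partner $\bar x_{bi+r+j}\in D_0$ with the same latent state. The partner lies between $\bar x_{bi}$ and $\bar x_{b(i+1)}$, more than $rL\ge\tau$ steps from each. As $o\ge\tau$, case (b) holds.

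If $n=n^*$, then $n^*$ divides $r$ and $b$. So $D_1$ uses only the residue $0$ and $D_0$ only nonzero residues, and case (a) holds. Thus $\ncyc=n^*$, including in the default case $n^*=1$, and no $n<n^*$ is tested.

\textbf{Identity tests.} By \eqref{eq:period}, each $\cD'_i$ comes from one latent state. A test therefore fails exactly when its two datasets come from the same state, and a new name is created exactly when the state is new. So $\scyc_i$ is the latent state at all times $t\ge n_0$ with $t\equiv i\pmod P$. The recorded transitions and $\scur$ are then correct, and we can take $u=\scyc_0$.

Each $\cD'_i$ is spaced and begins at least $\tau$ steps into the call, because $G,n_0\ge\tau$ and the windows are $\tau$ apart. Each $\cD(s)$ receives at most one $\cD'_i$ per call, so it stays spaced, and the model stays valid.

A passing identity test is in case (a). For a failing one, take the $m_2$ early-window observations that $\cD(s)$ received when it was created, in this call or an earlier one. Pair them with the $m_2$ late-window observations of $\cD'_i$, all of which come at least $\tau$ steps later. This is case (b).

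\textbf{Length.} Each of $o$, $n_0$ and $G$ is at most $\tau+NL$, and $W\le m_2G$. Thus $c_1\le3m_1(\tau+NL)$ and $c_2\le4m_2(\tau+NL)$. Finally, $m_1\le m_2$.
\end{proof}

\subsubsection{STEEL Phase 1}

Suppose the model is valid and $T'(s,a)=\bot$ for some $s\in\cS'$. From any $v\in\cS'$ there is a list $w$ of at most $D$ actions with $T(v,w)=s$. Then $T'(v,w)\in\{s,\bot\}$, so $T'(v,wa)=\bot$. Each piece appended to $\hat a$ thus has length at most $D+1$, and it sends at least one more starting state to $\bot$. Hence $L\le|\cS|(D+1)$.

Proposition~\ref{prop:cycle} applies to each call by induction. Before a call, its state $u$ either lay outside $\cS'$ or had $T'(u,\hat a)=\bot$. In both cases the call adds a transition, so there are at most $|\cS||\cA|$ calls. At the end, $\cS'$ is nonempty and closed under $T$. By reachability, $\cS'=\cS$ and $T'=T$. This identification is the bijection $\sigma$.

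\subsubsection{STEEL Phase 2}

A tour joins at most $|\cS|$ shortest paths, and each inserted closed walk has at most $D+1$ steps. So a lap has between $\tau$ and $\tau+|\cS|D$ steps. Every observation added to a dataset comes at least one lap after the previous one, so the datasets stay spaced.

Each tour brings another dataset to size $d$, so there are at most $|\cS|$ unrecorded laps. Each recorded lap adds to every dataset of size less than $d$, so there are at most $d$ of these. Including Phase 1, the ideal run therefore takes at most
\begin{equation}\label{eq:steps}
4m_2|\cS||\cA|\big(\tau+N|\cS|(D+1)\big)+(d+|\cS|)(\tau+|\cS|D)\quad\text{steps.}
\end{equation}

\subsubsection{STEEL Phase 3}

Fix $s,u\in\cS$ and $f\in\cF$, and let $y=\mathbf 1\{u=s\}$. Suppose $\mu_u(f\ne y)>\epsilon/|\cS|$. By Lemma~\ref{lem:fit}, the probability that $f=y$ on all of $\cD(u)$ is at most
\[
\frac43\exp\Big(-\frac{\epsilon d}{2|\cS|}\Big)\le\frac43\cdot\frac{\delta}{16|\cS|^2|\cF|}.
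\]
By realizability, each $f_s$ fits its training data. A union bound over $(s,u,f)$ shows that, except with probability $\delta/12$,
\begin{equation}\label{eq:accurate}
\mu_u\big(f_s\ne\mathbf 1\{u=s\}\big)\le\epsilon/|\cS|\qquad\text{for all }s,u\in\cS,
\end{equation}
whichever fitting classifiers the oracle returns. Summing \eqref{eq:accurate} over $s$ gives $\mu_u(\phi'\ne u)\le\epsilon$ for every $u$.

\subsubsection{Overall failure probability and step count}\label{sec:total}

Take an $m$-sound test of the ideal run, and consider the real test on the same data. In case (a), it passes by realizability. In case (b), give the paired observations the label $0$ in $D_0$ and $1$ in $D_1$. For any $f$, the two stationary errors of a pair with latent state $s$ add up to $\mu_s(f\ne0)+\mu_s(f\ne1)=1$. Lemma~\ref{lem:fit} then applies with $n=2m$ and $\bar p=1/2$. So the real answer differs from the ideal one with probability at most $\frac43|\cF|(9/16)^m$.

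There are at most $N|\cA|$ calls. Each has at most $N-1$ period tests and at most $P|\cS|\le N^3(\hat D+1)$ identity tests. The probability that any answer differs is therefore at most
\[
\frac43N|\cA||\cF|\Big[(N-1)\big(\tfrac9{16}\big)^{m_1}+N^3(\hat D+1)\big(\tfrac9{16}\big)^{m_2}\Big]
\le\frac43\Big(\frac\delta4+\frac\delta4\Big)=\frac{2\delta}3.
\]

Now couple the two runs. Draw the exogenous path, and given that path, draw independent observations $x_{t,s}\sim\mathcal Q(s,e_t)$ for all $t$ and $s$. A run that is in latent state $s$ at time $t$ sees $x_{t,s}$. If no answer differs on the ideal run's data, induction over the tests shows that the real run takes the same actions and builds the same model and datasets. Hence, with probability at least $1-\frac{2\delta}3-\frac\delta{12}\ge1-\delta$, the real run returns the exact dynamics and an $\epsilon$-accurate encoder within the number of steps in \eqref{eq:steps}.

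It remains to compare \eqref{eq:steps} with the expression $B$ inside \eqref{eq:main}. Since $\hat D\le N$, we have $m_2=\mathcal O(\log(N|\cA||\cF|/\delta))$. Realizability gives $|\cS|\le|\cF|$, so $d+|\cS|=\mathcal O(|\cS|\epsilon^{-1}\log(|\cF|/\delta))$. Thus \eqref{eq:steps} is $\mathcal O(B\log(N|\cA|))$, which is $\mathcal O^*(B)$ because $B\ge N|\cA|$. This proves Theorem~\ref{thm:main}.\qed

\section{A Useful Lemma}

\begin{lemma}\label{lem:fit}
Fix a sequence of actions, and hence the latent states $s_t$. Fix spaced times $t_1<\dots<t_n$, labels $y_1,\dots,y_n\in\{0,1\}$, and a function $f:\mathcal X\to\{0,1\}$. Let $p_k=\mu_{s_{t_k}}(f\ne y_k)$ and $\bar p=\frac1n\sum_kp_k$. Then
\[
\Pr\big(f(x_{t_k})=y_k\text{ for all }k\big)\le\tfrac43\,(1-\bar p/2)^n.
\]
\end{lemma}

\begin{proof}
Let $Y_k=\mathbf 1\{f(x_{t_k})\ne y_k\}$. For $0\le k\le n$, let $\cH_k$ be the $\sigma$-algebra generated by the exogenous states and observations up to time $t_k$, where $t_0=0$.

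\textbf{The total bias is at most $1/2$.} Let $K$ be the transition operator of the exogenous chain, and write $\osc g=\sup g-\inf g$. For $t\ge\tau$ and bounded $g$, \eqref{eq:mix} gives $|K^tg-\pi(g)|\le\frac14\osc g$. In particular $K^t$, which preserves $\pi$-means, at least halves oscillations. For $j>k$ we have $\E[Y_j\mid\cH_k]=(K^{t_j-t_k}g_j)(e_{t_k})$, where $g_j(e)=\Pr_{x\sim\mathcal Q(s_{t_j},e)}(f(x)\ne y_j)$ lies in $[0,1]$ and has $\pi$-mean $p_j$. Splitting $t_j-t_k$ into $j-k$ gaps of length at least $\tau$ gives
\begin{equation}\label{eq:bias}
\sum_{j>k}\big|\E[Y_j\mid\cH_k]-p_j\big|\le\sum_{j>k}\frac14\Big(\frac12\Big)^{j-k-1}\le\frac12.
\end{equation}

\textbf{The potential.} Define
\[
V_k=\frac32+\sum_{j=k+1}^n\big(p_j-\E[Y_j\mid\cH_k]\big).
\]
Then $V_n=3/2$, and $1\le V_k\le2$ by \eqref{eq:bias}. Using $V_k\ge1$, then the tower property, then $V_{k-1}\le2$, we get
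\[
\E\big[(1-Y_k)V_k\mid\cH_{k-1}\big]\ \le\ \E\big[V_k-Y_k\mid\cH_{k-1}\big]\ =\ V_{k-1}-p_k\ \le\ (1-p_k/2)\,V_{k-1}.
\]
Let $I_k=\prod_{j\le k}(1-Y_j)$, with $I_0=1$. Multiplying by $I_{k-1}$ and taking expectations gives $\E[I_kV_k]\le(1-p_k/2)\,\E[I_{k-1}V_{k-1}]$. Iterating, and applying the AM--GM inequality,
\[
\frac32\Pr(I_n=1)=\E[I_nV_n]\le2\prod_{k=1}^n(1-p_k/2)\le2\,(1-\bar p/2)^n.\qedhere
\]
\end{proof}

\end{document}
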